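# Minimax Estimation of Complier Effect Heterogeneity with Continuous Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

With a continuous instrument, the local instrumental variable (LIV) curve gives the treatment effect at each latent threshold, and its mean is the effect in the maximal complier class. We ask how accurately one can learn how far the curve is from that mean. We introduce the variance of the curve within the maximal complier class and determine its minimax rate when the curve is $s$-smooth in the threshold and in $d\ge0$ effect modifiers. For $s>(d+1)/4$, the rate is the sum of a boundary term and the quadratic-functional rate $n^{-4s/(4s+d+5)}$. For $s<(d+1)/4$ and a threshold density that is only bounded above and below, the quadratic term is replaced by the polynomially slower $n^{-2s/(d+3)}e^{-c_*\sqrt{\log n}}$, even when the instrument is randomized. We find $c_*$ exactly, and our bounds in this regime agree up to a power of $\log n$. A doubly robust multiscale estimator attains the upper bounds. Finally, we show that testing whether the curve is constant incurs neither the boundary cost nor the cost of an unknown threshold density.

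## 1 Introduction

Instrumental variables identify causal effects among units whose treatment responds to the instrument (Imbens and Angrist, 1994). When the instrument is continuous and acts monotonically, each such unit has a latent threshold at which it takes up treatment. The average effect at a given threshold is the LIV curve (Heckman and Vytlacil, 1999; Kennedy et al., 2019).

Zeng et al. (2025) estimate this curve nonparametrically, as a ratio of two dose-response derivatives. They also introduce the maximal complier class, which consists of all units with a threshold inside the range of the instrument. The effect in that class is the mean of the LIV curve. In their application they judge from pointwise intervals that a constant may describe the curve. This suggests a question that, to our knowledge, has not been studied: **how well can one estimate the error made by replacing the LIV curve with the maximal complier effect?**

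We measure that error by the variance of the curve within the class. The variance is weighted by the density of the threshold, which is never observed and whose density is also the denominator of the curve. Zeng et al. point out that the curve may be smoother than this denominator, so we give the two separate smoothness levels.

We find three sources of error. The first comes from thresholds near the ends of the instrument's range. The second is the usual cost of a quadratic functional. The third comes from the alignment of the numerator and denominator at scales where the denominator cannot be estimated. We give matching upper and lower bounds, up to constants for the first two terms and up to logarithms for the third.

Several lines of work are related. Levy et al. (2021) study the variance of a conditional treatment effect given observed covariates. Heckman et al. (2010) test for selection on gains, and Tan et al. (2026) bound policy effects, which are linear in the effect curve. Our second term has the form known for integrated squared derivatives and Fisher information (Bickel and Ritov, 1988; Laurent, 1997). It also arises in signal detection for inverse problems (Ingster et al., 2012), and for quadratic functionals with a known weight in nonparametric IV regression (Breunig and Chen, 2021). Those results do not cover an unknown, rough, latent weight, and we show that their rate can then fail.

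Our methods draw on two further sources. Multiresolution U-statistics come from the theory of higher-order influence functions (Robins et al., 2008), whose rates also deteriorate when the density of the observed covariates is too rough. Polynomial approximation paired with moment-matching priors goes back to Lepski et al. (1999) and Cai and Low (2011). Wu and Yang (2019) use this pairing with Chebyshev's approximation of $1/x$, as we do. Our contributions are the estimand, its rates, and constructions that make these tools work with latent thresholds.

Section 2 defines the model and the estimand. Section 3 constructs the estimator, Section 4 gives the minimax rates, and Section 5 treats testing. The tuning choices and all proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Setup & Notation

We observe $n$ independent copies of $O=(X,Z,A,Y)$, with covariates $X$, instrument $Z\in[0,1]$, binary treatment $A$, and outcome $Y$. The potential outcomes $Y^0,Y^1$ lie in $[0,1]$. A subvector $V\in[0,1]^d$ of $X$ contains the effect modifiers of interest. The case $d=0$ gives the marginal curve of Zeng et al. (2025). The dimension of $X$ is unrestricted.

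The nuisance functions are the instrument density $\pi(z\mid x)$ and the regressions $\lambda(x,z)=\mathbb E[A\mid X=x,Z=z]$ and $\mu(x,z)=\mathbb E[Y\mid X=x,Z=z]$.

Fix $L\ge1$. A function is *$s$-smooth* if its derivatives of order less than $s$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. For vectors and derivative tensors, $\|\cdot\|$ is the Euclidean norm of the entries. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the model. All statements are for sufficiently large $n$.

### 2.2 Identification Assumptions

**Assumption 1 (Latent threshold).** There is $T\in[-\infty,\infty]$ such that $A=1(Z\ge T)$, $Y=Y^A$, and $Z\perp(T,Y^0,Y^1)\mid X$.

**Assumption 2 (Positivity).** We have $1/L\le\pi\le L$, and $V$ has density at most $L$.

Assumption 1 combines monotonicity, consistency, exclusion and unconfoundedness. The maximal complier class is $\mathcal C=\{0<T\le1\}$. Let $p(v,t)$ be the joint subdensity of $(V,T)$ on this class, and write the LIV curve as
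$$\gamma(v,t)=\mathbb E[Y^1-Y^0\mid V=v,T=t].$$

**Assumption 3 (Instrumentation).** We have $p_-\le p\le p_+$, for constants satisfying $0<p_-<\min(1,p_+)$.

**Assumption 4 (Smoothness).** The curve $\gamma$ is $s$-smooth with $s>0$, and $p$ is $\beta$-smooth with $0\le\beta\le s$. When $\beta=0$, only Assumption 3 is imposed on $p$.

We call this model $\mathcal P(s,\beta)$.

### 2.3 Target Causal Estimand

Put $M_k=\int_{[0,1]^{d+1}}\gamma^kp$. Then $M_0$ is the size of the maximal complier class and $\psi=M_1/M_0$ is its treatment effect. Our target is the *LIV variance*
$$\sigma^2=\mathbb E\big[\{\gamma(V,T)-\psi\}^2\mid\mathcal C\big]=\frac{M_2}{M_0}-\Big(\frac{M_1}{M_0}\Big)^2. \tag{1}$$

This quantity controls how well $\psi$ represents smaller complier groups. By Cauchy–Schwarz, a group defined by $(V,T)$ that makes up a fraction $m$ of $\mathcal C$ has an average effect within $\sigma\sqrt{(1-m)/m}$ of $\psi$.

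### 2.4 A Framework for Doubly Robust Moment Estimation

Let $\hat\pi\ge1/L$ and $\hat\mu,\hat\lambda\in[0,1]$ be fitted on an independent sample, on which we condition throughout.

**Assumption 5 (Nuisance error).** For all $v$ and $z$,
$$\Big|\mathbb E\Big[(\mu-\hat\mu)(X,z)\Big\{\frac{\pi(z\mid X)}{\hat\pi(z\mid X)}-1\Big\}\Bigm| V=v\Big]\Big|\le Ln^{-1/2},$$
and the same holds with $\lambda,\hat\lambda$ in place of $\mu,\hat\mu$.

If $\pi$ is known, this holds with $\hat\pi=\pi$ and arbitrary regression fits. For $d=0$, it follows from the usual bound on the product of the two $L_2$ errors, taken uniformly in $z$.

Let $\phi(v,t)$ be uniformly Lipschitz in $t$ and vanish at $t=0$ and $t=1$. Define
$$\Gamma^Y\phi=-\partial_t\phi(V,Z)\frac{Y-\hat\mu(X,Z)}{\hat\pi(Z\mid X)}-\int_0^1\partial_t\phi(V,z)\hat\mu(X,z)\,dz .$$
Define $\Gamma^A\phi$ in the same way from $A$ and $\hat\lambda$. These are the integration-by-parts scores used by Kennedy et al. (2019) and Zeng et al. (2025).

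**Lemma 1.** *Under Assumptions 1, 2 and 5,*
$$\Big|\mathbb E\Gamma^Y\phi-\int\phi\gamma p\Big|+\Big|\mathbb E\Gamma^A\phi-\int\phi p\Big|\lesssim n^{-1/2}\|\partial_t\phi\|_{L_1}.$$
*Both scores have second moment $\lesssim\|\partial_t\phi\|_{L_2}^2$.*

We will estimate polynomials of such moments. Given i.i.d. vectors $\xi_1,\dots,\xi_n$ and a polynomial $F$, form $U_n[F]$ by replacing each monomial $x_{k_1}\cdots x_{k_m}$ with the average of $\xi_{i_1,k_1}\cdots\xi_{i_m,k_m}$ over distinct $i_1,\dots,i_m$. The next lemma is a form of the Hoeffding decomposition.

**Lemma 2.** *Suppose $\xi_i$ has mean $\bar\vartheta$ and covariance at most $\varsigma I$, and $F$ has degree at most $K\le n/2$. Then $\mathbb EU_n[F]=F(\bar\vartheta)$ and*
$$\operatorname{Var}U_n[F]\le\sum_{m=1}^K\frac{(2\varsigma/n)^m}{m!}\|\nabla^mF(\bar\vartheta)\|^2.$$

## 3 A Multiscale Estimator for the LIV Variance

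### 3.1 Reduction at the Boundary

Lemma 1 requires weights that vanish at the endpoints. For dyadic $\ell\le1/2$, let
$$\chi_\ell(t)=\min\{1,t/\ell,(1-t)/\ell\},\qquad M_k(\ell)=\int\chi_\ell\gamma^kp .$$
For $k\le2$, the function $m_k(t)=\int\gamma^kp\,dv$ is $\beta$-smooth up to a constant, and
$$M_k-M_k(\ell)=\ell\int_0^1(1-u)\{m_k(\ell u)+m_k(1-\ell u)\}\,du .$$
By Taylor's theorem, this is a linear combination of $\ell,\dots,\ell^{\lceil\beta\rceil}$ plus $O(\ell^{\beta+1})$. Choose $c_0^*,\dots,c_{\lceil\beta\rceil}^*$ to solve the Vandermonde system $\sum_ic_i^*2^{ij}=1(j=0)$ for $0\le j\le\lceil\beta\rceil$. This gives the Richardson extrapolation
$$M_k=\sum_ic_i^*M_k(2^i\ell_0)+O(\ell_0^{\beta+1}). \tag{2}$$

By Lemma 1, the sample means of $\Gamma^A\chi_\ell$ and $\Gamma^Y\chi_\ell$ estimate $M_0(\ell)$ and $M_1(\ell)$ with root mean squared error $O\{(n\ell)^{-1/2}\}$.

For $M_2$, call $(1-|t-t_0|/h)_+$ a *hat* with center $t_0$ and half-width $h$. The function $\chi_{1/2}$ is a hat. For $\ell\le1/4$, the difference $\chi_\ell-\chi_{2\ell}$ is the average of two hats of half-width $\ell$, centered at $\ell$ and $1-\ell$. It therefore suffices to estimate
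$$\Theta=\int w(t)\gamma^2p$$
for at most two hats $w$ at each dyadic half-width $\ell\in[\ell_0,1/2]$. Fix one such hat.

### 3.2 Local Polynomial Increments

At level $j\ge0$, set $H=2^{-j}$ and $h=\min(H,\ell)$. A *box* $Q$ pairs a dyadic cube of side $H$ in $[0,1]^d$ with a hat of half-width $h$. The center $t_Q$ of that hat is a multiple of $h$ with $w(t_Q)>0$. Let $w_Q$ be the product of the cube's indicator and the hat, and write $|Q|=\int w_Q=H^dh$. Linear interpolation gives, at every level,
$$w=\sum_Qw(t_Q)w_Q,\qquad\sum_Qw(t_Q)|Q|=\ell. \tag{3}$$

Let $\mathbf g_Q$ be a basis of the polynomials of total degree less than $s$, orthonormal for $w_Q/|Q|$. We obtain all these bases by rescaling a single one. Define
$$\mathbf b_Q=\frac1{|Q|}\int w_Q\mathbf g_Q\gamma p,\qquad \mathbf G_Q=\frac1{|Q|}\int w_Q\mathbf g_Q\mathbf g_Q^\top p,\qquad\Psi_Q=\mathbf b_Q^\top\mathbf G_Q^{-1}\mathbf b_Q .$$
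Then $\|\mathbf b_Q\|\le p_+$ and $p_-I\preceq\mathbf G_Q\preceq p_+I$. Least squares and Taylor's theorem give
$$0\le\int w_Q\gamma^2p-|Q|\Psi_Q=\min_u\int w_Q(\gamma-\mathbf g_Q^\top u)^2p\lesssim|Q|H^{2s}. \tag{4}$$
Thus $\Theta_j=\sum_Qw(t_Q)|Q|\Psi_Q$ converges to $\Theta$.

Each box splits into children at the next level, with $w_Q=\sum_ic_iw_{Q_i}$. The cube is halved in every coordinate. If $H\le\ell$, the hat is also split into three hats with coefficients $1/2,1,1/2$. Put $\kappa_i=c_i|Q_i|/|Q|$ and write $\mathbf g_Q=\mathbf B_i\mathbf g_{Q_i}$. Then
$$\mathbf b_Q=\sum_i\kappa_i\mathbf B_i\mathbf b_{Q_i},\qquad\mathbf G_Q=\sum_i\kappa_i\mathbf B_i\mathbf G_{Q_i}\mathbf B_i^\top,\qquad\sum_i\kappa_i\mathbf B_i\mathbf B_i^\top=I. \tag{5}$$

Let $\vartheta_Q$ list the children's moments $(\mathbf b_{Q_i},\mathbf G_{Q_i})$. Through (5), the quantity
$$\Phi(\vartheta_Q)=\sum_i\kappa_i\Psi_{Q_i}-\Psi_Q$$
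is a rational function of $\vartheta_Q$, and
$$\Theta_{j+1}-\Theta_j=\sum_{Q\text{ at level }j}w(t_Q)|Q|\,\Phi(\vartheta_Q). \tag{6}$$

We call each increment (6) a *term*, with sizes $(H,h)$. The initial value $\Theta_0$ is also a term of this form, with sizes $(1,\ell)$, $\vartheta_Q=(\mathbf b_Q,\mathbf G_Q)$ and $\Phi=\Psi$. Only three functions $\Phi$ occur: one for $\Theta_0$ and one for each kind of split. When $d=0$, the increments with $H>\ell$ vanish and are omitted.

### 3.3 Removing the Denominators

At fine scales, the matrices $\mathbf G_Q$ cannot be estimated consistently. We therefore replace $\Phi$ by a polynomial, which can be estimated by a U-statistic. The approximation has small *relative* error, so it preserves the small size of the increments. Set
$$\rho=\frac{\sqrt{p_+}-\sqrt{p_-}}{\sqrt{p_+}+\sqrt{p_-}}.$$

**Lemma 3.** *There are constants $N\ge1$ and $\delta>0$ with the following property. For each $\Phi$ and $K\ge0$, there is an explicit polynomial $P_K$ of degree at most $K$, equal to zero for $K\le N$, such that throughout $\mathcal P(s,\beta)$,*
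$$0\le\Phi(\vartheta_Q)\lesssim H^{2s},\qquad|(P_K-\Phi)(\vartheta_Q)|\lesssim H^{2s}(K+1)^{2N}\rho^K,\qquad\|\nabla P_K(\vartheta_Q)\|\lesssim H^s.$$
*Moreover, $\|\nabla^mP_K\|\le m!\,C^m$ within distance $\delta$ of $\vartheta_Q$, for every $m\ge1$.*

To estimate a term $D$, replace $\Phi$ by $P_K$ and apply $U_n$ to the scores of Lemma 1 for the entries of the $\vartheta_Q$. Call the result $\hat D$. Its accuracy depends on
$$S=nH^dh^3,$$
the squared signal-to-noise ratio for the threshold density in one box.

**Proposition 1.** *Under Assumptions 1–5, there is $C_0\ge1$ such that, whenever $h\ge n^{-2/5}$ and $K\le n/2$,*
$$\{\mathbb E(\hat D-D)^2\}^{1/2}\lesssim\ell H^{2s}(K+1)^{2N}\rho^K+1(K>N)\sqrt{\ell H^dh}\,\Big\{\frac{H^{2s}}S+\sum_{m=2}^Km!\Big(\frac{C_0}S\Big)^m\Big\}^{1/2}.$$

The factor $\sqrt{\ell H^dh}$ comes from averaging over boxes. It allows us to use high degrees even when $S$ is far below one. Summing the estimated terms and applying (2) and (1) gives $\hat\sigma^2$. Appendix A specifies the degrees.

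## 4 Minimax Rates

Define
$$\mathcal R_n(s,\beta)=\inf_{\tilde\sigma^2}\sup_{\mathcal P(s,\beta)}\mathbb E|\tilde\sigma^2-\sigma^2|,$$
where the estimator may use $\pi$. The boundary, quadratic and threshold rates are
$$\varepsilon_{\rm bd}=n^{-\frac{\beta+1}{2\beta+3}},\qquad\varepsilon_{\rm q}=n^{-\frac{4s}{4s+d+5}},\qquad\varepsilon_{\rm th}=n^{-\frac{2s}{d+3}}e^{-c_*\sqrt{\log n}}.$$
The last is defined for $s\le(d+1)/4$, with
$$c_*=\frac{\sqrt{8s(d+1-4s)\log(1/\rho)}}{d+3}.$$

**Theorem 1.** *If $s>(d+1)/4$ and $0\le\beta\le s$, then*
$$\mathcal R_n(s,\beta)\asymp\varepsilon_{\rm bd}+\varepsilon_{\rm q}.$$

**Theorem 2.** *If $s\le(d+1)/4$, then*
$$n^{-1/3}+\varepsilon_{\rm th}\ \lesssim\ \mathcal R_n(s,0)\ \lesssim\ n^{-1/3}+(\log n)^C\varepsilon_{\rm th}.$$

In both theorems, $\hat\sigma^2$ attains the upper bound under Assumption 5, without knowledge of $\pi$. The lower bounds hold even when $X=V$ and $Z$ are known to be independent and uniform.

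For $s<(d+1)/4$, the rate $\varepsilon_{\rm th}$ is slower than $\varepsilon_{\rm q}$ by a power of $n$. Its order also depends on the ratio $p_+/p_-$, which affects only the constants in Theorem 1. The next result shows that the unknown threshold density is responsible.

**Proposition 2.** *If $p$ is known and Assumptions 1–5 hold, then $\sigma^2$ can be estimated with risk $\lesssim n^{-1/3}+\varepsilon_{\rm q}$, for every $s>0$.*

The lower bound in Theorem 2 reflects the ratio structure of the curve. Its two hypotheses give exactly the same law to the sample of $(V,Z,A)$, and exactly the same law to the sample of $(V,Z,Y)$. They differ only in where the fluctuations of the numerator sit relative to those of the denominator.

### 4.1 A Comparison of Regimes

For the marginal curve ($d=0$) with no smoothness of the threshold density, the rates are as follows.

| Smoothness of $\gamma$ | Minimax rate for $\sigma^2$ |
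|---|---|
| $s\le1/4$ | $n^{-2s/3}e^{-c_*\sqrt{\log n}}$, up to logarithms |
| $1/4<s\le5/8$ | $n^{-4s/(4s+5)}$ |
| $s\ge5/8$ | $n^{-1/3}$ |

Taking $d=0$ and $\beta=s$ makes both dose-response curves $(s+1)$-smooth, as in Zeng et al. (2025). The boundary term then dominates once $s\ge(\sqrt{89}-3)/8\approx0.80$. In that range, the variance is estimable at their oracle rate for the maximal complier effect, although it depends on the whole ratio of derivatives.

Effect modifiers bring the threshold regime to ordinary smoothness levels. For a Lipschitz curve with $d=4$ and $\beta=0$, the minimax exponent is $2/7$, whereas $4/13$ is attainable if $p$ is known. For comparison, a first-order correction of a pilot curve $\tilde\gamma$ leaves the bias $\int(\tilde\gamma-\gamma)^2p$ in $M_2$. At the usual derivative rate this bias is $n^{-2s/(2s+d+3)}$, which has exponent $2/9$ in this example.

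## 5 Testing for a Constant LIV Curve

The curve is constant exactly when $\sigma^2=0$.

**Theorem 3.** *Let $s>0$, $0\le\beta\le s$ and $\delta_0\in(0,1)$. There are constants $c,C>0$, depending also on $\delta_0$, such that the following hold in $\mathcal P(s,\beta)$.*

1. *Under Assumption 5, some test of $\sigma^2=0$ against $\sigma^2\ge C\varepsilon_{\rm q}$ has both error probabilities at most $\delta_0$.*
2. *Every test of $\sigma^2=0$ against $\sigma^2\ge c\varepsilon_{\rm q}$ has worst-case error probabilities summing to at least $1-\delta_0$.*

Detection requires $\sigma^2$ only up to a constant factor, so the test need not invert the threshold density. When $s<(d+1)/4$ and $\beta=0$, one can therefore detect heterogeneity that is polynomially smaller than the minimax error in estimating it.

## 6 Discussion

We have determined how accurately one can assess the maximal complier effect as a summary of the LIV curve. Above smoothness $(d+1)/4$, roughness of the threshold density affects only the boundary term. Below it, an unrestricted bounded density changes the interior rate.

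Several questions remain open. We have not found the exact power of $\log n$ in Theorem 2, or the rate when $s\le(d+1)/4$ and $\beta>0$. The estimator uses the smoothness levels and the bounds $p_\pm$, and we do not claim that Assumption 5 is the weakest sufficient nuisance condition. Our results are theoretical, and finite-sample performance has not been examined.

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50.

Breunig, C. and Chen, X. (2021). Simple adaptive estimation of quadratic functionals in nonparametric IV models. arXiv:2101.12282.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Heckman, J. J., Schmierer, D. and Urzua, S. (2010). Testing the correlated random coefficient model. *Journal of Econometrics*, 158.

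Heckman, J. J. and Vytlacil, E. J. (1999). Local instrumental variables and latent variable models for identifying and bounding treatment effects. *PNAS*, 96.

Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. *Econometrica*, 62.

Ingster, Y. I., Sapatinas, T. and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Annals of Statistics*, 40.

Kennedy, E. H., Lorch, S. and Small, D. S. (2019). Robust causal inference with continuous instruments using the local instrumental variable curve. *JRSS B*, 81.

Laurent, B. (1997). Estimation of integral functionals of a density and its derivatives. *Bernoulli*, 3.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Levy, J., van der Laan, M., Hubbard, A. and Pirracchio, R. (2021). A fundamental measure of treatment effect heterogeneity. *Journal of Causal Inference*, 9.

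Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Tan, J., Blanchet, J. and Syrgkanis, V. (2026). Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport. arXiv:2604.12263.

Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47.

Zeng, Z., Levis, A. W., Lee, J., Kennedy, E. H. and Keele, L. (2025). Nonparametric estimation of local treatment effects with continuous instruments. arXiv:2504.03063.

# Appendix

## A Detailed Estimation Algorithm

Let $\varepsilon=\varepsilon_{\rm q}$ in the setting of Theorem 1 and $\varepsilon=\varepsilon_{\rm th}$ in that of Theorem 2. In the latter setting, write
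$$\alpha=\frac{2s}{d+3},\qquad\omega=\log\frac1\rho,\qquad\Lambda=\frac{d+1-4s}{d+3}\log n,\qquad\Lambda'=(\sqrt\Lambda-2\sqrt{\alpha\omega})_+^2,$$
so that $\varepsilon_{\rm th}=n^{-\alpha}e^{-2\sqrt{\alpha\omega\Lambda}}$. Call a term *coarse* if $H>\ell$ and *fine* otherwise.

1. Choose a dyadic $\ell_0\asymp n^{-1/(2\beta+3)}$. Estimate $M_0$ and $M_1$ as in Section 3.1.
2. For each hat, retain all coarse terms and the fine terms with $H^{2s}\ge\varepsilon$.
3. Give each retained term the default degree $K=\lfloor S/(2C_0)\rfloor$.
4. In the setting of Theorem 2, change the degree of each retained fine term with $S<\log^2n$ to
$$K=\lfloor\Lambda'/y\rfloor,\qquad y=\log(eC_0\log^2n/S).$$
5. Sum the estimated terms and apply (2) to obtain $\hat M_2$.
6. Clip $\hat M_0,\hat M_1,\hat M_2$ to $[p_-,1]$, $[-1,1]$ and $[0,1]$, respectively, and substitute them into (1).

Every retained term satisfies $h\ge n^{-2/5}$ and $K\le n/2$, so Proposition 1 applies.

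## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Conditioning on $(X,Z)$ gives
$$\mathbb E\Gamma^Y\phi=-\mathbb E\int_0^1\partial_t\phi(V,z)\big\{\mu+(\mu-\hat\mu)(\pi/\hat\pi-1)\big\}(X,z)\,dz .$$
Assumptions 2 and 5 bound the contribution of the product. By Assumption 1, $\mu(X,z)=\mathbb E[Y^0+(Y^1-Y^0)1(z\ge T)\mid X]$. The endpoint conditions give
$$\int_0^1\partial_t\phi(V,z)\,dz=0,\qquad-\int_0^1\partial_t\phi(V,z)1(z\ge T)\,dz=\phi(V,T)1_{\mathcal C}.$$
The contribution of $\mu$ is therefore $\int\phi\gamma p$. The same calculation applies to $A$. The second-moment bounds follow from the boundedness assumptions and Jensen's inequality. ∎

### B.2 Proof of Lemma 2

Write $\xi_i=\bar\vartheta+e_i$ and $(n)_m=n!/(n-m)!$. Expanding each monomial gives
$$U_n[F]=F(\bar\vartheta)+\sum_{m=1}^K\frac1{m!\,(n)_m}\sum_{i_1,\dots,i_m\text{ distinct}}\nabla^mF(\bar\vartheta)[e_{i_1},\dots,e_{i_m}].$$
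Summands with different index sets are centered and uncorrelated. If $\Sigma$ is the covariance of $\xi_i$, the part of order $m$ has variance
$$\frac{\langle\nabla^mF(\bar\vartheta),\Sigma^{\otimes m}\nabla^mF(\bar\vartheta)\rangle}{m!\,(n)_m}.$$
Now use $\Sigma^{\otimes m}\preceq\varsigma^mI$ and $(n)_m\ge(n/2)^m$. ∎

### B.3 Proof of Lemma 3

Let $\mathcal K$ be the compact set of lists $\vartheta$ whose vectors have norm at most $p_+$ and whose symmetric matrices have spectrum in $[p_-,p_+]$. By (5), the parent matrix then also has spectrum in this interval. Hence $\Phi$ is analytic and bounded on a fixed complex neighborhood of $\mathcal K$.

*Size and gradient.* For positive definite $\mathbf G$,
$$\mathbf b^\top\mathbf G^{-1}\mathbf b=\max_u(2u^\top\mathbf b-u^\top\mathbf Gu).$$
By (5), the parent's objective at $u$ is the $\kappa_i$-weighted sum of the children's objectives at $\mathbf B_i^\top u$. Thus $\Phi\ge0$ on a real neighborhood of $\mathcal K$, of radius $\delta_1$ say. Applying (4) to the parent and children gives $\Phi(\vartheta_Q)\lesssim H^{2s}$. For $\Theta_0$, both facts are immediate.

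A step of length $u\le\delta_1$ against the gradient gives
$$0\le\Phi(\vartheta_Q)-u\|\nabla\Phi(\vartheta_Q)\|+Cu^2.$$
Taking $u=\delta_1H^s$ yields $\|\nabla\Phi(\vartheta_Q)\|\lesssim H^s$.

*Construction.* Let $\mathbf G$ be the block diagonal matrix of all matrices inverted in $\Phi$. Let $N$ be its largest dimension among the three functions $\Phi$. By the adjugate formula, $\det(\mathbf G)\Phi$ is a polynomial of degree at most $N+1$. Put
$$\mathbf J=\frac{(p_++p_-)I-2\mathbf G}{p_+-p_-},\qquad q(z)=\det(I-2z\mathbf J+z^2I).$$
Since $1+\rho^2=2\rho(p_++p_-)/(p_+-p_-)$, the value $q(\rho)$ is a constant multiple of $\det\mathbf G$.

Expand $1/q(z)=\sum_{i\ge0}u_iz^i$. Each occurrence of $\mathbf J$ carries a factor $z$, so $u_i$ is a polynomial in $\vartheta$ of degree at most $i$. For $K>N$, define
$$r_K=q(\rho)\sum_{i=0}^{K-N-1}u_i\rho^i,\qquad P_K=\Phi\,r_K .$$
Then $P_K$ is a polynomial of degree at most $K$.

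*Approximation.* We can factor $q(z)=\prod(1-\zeta z)$, with at most $2N$ factors. Here $\zeta$ runs over the roots of $\zeta^2-2x\zeta+1$ for the eigenvalues $x$ of $\mathbf J$. On $\mathcal K$ these eigenvalues lie in $[-1,1]$, so $|\zeta|=1$ and $|u_i|\le(i+1)^{2N}$. Consequently,
$$|r_K-1|\lesssim(K+1)^{2N}\rho^K.$$
This proves the approximation bound for $K>N$. For $K\le N$, it follows from $\Phi(\vartheta_Q)\lesssim H^{2s}$.

*Derivatives.* By compactness and continuity of eigenvalues, every $|\zeta|$ is at most $\rho^{-1/2}$ on a small enough complex neighborhood of $\mathcal K$. There $|u_i|\rho^i\le(i+1)^{2N}\rho^{i/2}$, so $r_K$ and $P_K$ are bounded uniformly in $K$. The number of variables is fixed. Cauchy's estimates on a smaller neighborhood therefore give $\|\nabla^mP_K\|\le m!\,C^m$ and $\|\nabla r_K\|\le C$. Finally, $\nabla P_K=r_K\nabla\Phi+\Phi\nabla r_K$ is $O(H^s)$ at $\vartheta_Q$. ∎

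## C Proof of Main Results

### C.1 Proof of Proposition 1

Stack the lists $\vartheta_Q$ as separate blocks, repeating any shared entries. Each entry is the moment of a function $\phi$ with $|\partial_t\phi|\lesssim(|Q|h)^{-1}$, supported on a set of volume $O(|Q|)$. These supports have bounded overlap.

Apply Lemma 1 to linear combinations of these functions. It shows that the stacked score has covariance at most
$$C(|Q|h^2)^{-1}I=C(n/S)I.$$
It also shows that the means $\bar\vartheta_Q$ of the scores satisfy
$$\eta:=\max_Q\|\bar\vartheta_Q-\vartheta_Q\|\lesssim(nh^2)^{-1/2}=(|Q|/S)^{1/2}.$$
Since $h\ge n^{-2/5}$, we have $\eta\le\delta$.

By (3) and Lemma 3, replacing $\Phi$ with $P_K$ costs at most the first summand in the proposition. This completes the proof if $K\le N$.

Suppose $K>N$, so that $K\ge2$. Replacing $\vartheta_Q$ by $\bar\vartheta_Q$ changes the polynomial by at most
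$$C\ell(H^s\eta+\eta^2)\lesssim\sqrt{\ell|Q|}\,(H^sS^{-1/2}+S^{-1}),$$
which is within the second summand.

For the variance, the blocks use separate coordinates and $\sum_Q\{w(t_Q)|Q|\}^2\le\ell|Q|$. Also $\|\nabla P_K(\bar\vartheta_Q)\|\lesssim H^s+\eta$. Lemmas 2 and 3 give
$$\operatorname{Var}\hat D\lesssim\ell|Q|\Big\{\frac{H^{2s}+\eta^2}{S}+\sum_{m=2}^Km!(C_0/S)^m\Big\}.$$
The contribution $\eta^2/S\lesssim S^{-2}$ is absorbed by the summand $m=2$. ∎

### C.2 Proof of the Upper Bounds in Theorems 1 and 2

The map (1) is Lipschitz on the clipping region. The errors in $M_0$ and $M_1$, and the remainder in (2), are $O(\varepsilon_{\rm bd})$. By Lemma 3, the discarded terms contribute $O(\ell\varepsilon)$ for each hat, and $O(\varepsilon)$ in total. We add the errors of the retained terms by the triangle inequality. All sums over $\ell$ and $H$ are dyadic.

With the default degree, successive summands $m!(C_0/S)^m$ decrease by at least a factor of two. Proposition 1 then bounds the error of a term by a constant times
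$$\ell H^{2s}e^{-cS}+1(S\ge1)\sqrt{\ell H^dh}\,(H^sS^{-1/2}+S^{-1}). \tag{7}$$

**Coarse terms.** Here $h=\ell$ and $S=n\ell^3H^d$. The second summand of (7) equals
$$1(S\ge1)(n\ell)^{-1/2}(H^s+S^{-1/2}).$$
If $d\ge1$, its sum over levels is geometric. If $d=0$, there is only one coarse term. Summing also over $\ell$ gives $O\{(n\ell_0)^{-1/2}\}=O(\varepsilon_{\rm bd})$.

For any fixed $r\ge0$, we have $e^{-cS}\lesssim S^{-r}$. The first summands therefore total at most a constant times
$$n^{-r}\sum_{\ell_0\le\ell<H\le1}\ell^{1-3r}H^{2s-rd}. \tag{8}$$
We choose $r$ as follows.

- In Theorem 1, take $r=1/2$. Since $2s>d/2$, (8) is $O\{(n\ell_0)^{-1/2}\}$.
- In Theorem 2 with $6s>d$, take $r>1/3$ with $rd<2s$. Then (8) is $O(n^{-r}\ell_0^{1-3r})=O(n^{-1/3})$.
- In Theorem 2 with $6s\le d$, take $r=(2s+1/2)/(d+3)<1/3$. Summing first over $\ell$ bounds (8) by $Cn^{-r}\sum_HH^{1/2}=o(\varepsilon_{\rm th})$.

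**Fine terms in Theorem 1.** Here $h=H$ and $S=nH^{d+3}$, so (7) is at most
$$\sqrt\ell\,\big\{H^{2s}e^{-cS}+n^{-1/2}H^{s-1}+n^{-1}H^{-(d+5)/2}\big\}. \tag{9}$$
The retained levels have $H\ge H_*=n^{-2/(4s+d+5)}$. Because $4s>d+1$, they have $S\ge n^{c'}$ for some $c'>0$, and the first summand is negligible.

The third summand sums over levels to $O(\varepsilon_{\rm q})$. The second sums to $O(n^{-1/2})$ if $s>1$. If $s\le1$, its sum is at most
$$C(\log n)n^{-1/2}H_*^{s-1}=C(\log n)\,\varepsilon_{\rm q}H_*^{(d+1)/4}\lesssim\varepsilon_{\rm q}.$$
Since $\sum_\ell\sqrt\ell\lesssim1$ and $n^{-1/2}\le\varepsilon_{\rm bd}$, the upper bound in Theorem 1 follows.

**Fine terms in Theorem 2.** Let $H_0=n^{-1/(d+3)}$. Then
$$H_0^{(d+1)/2}=n^{-\alpha}e^{-\Lambda/2}\lesssim\varepsilon_{\rm th}.$$
If $S\ge\log^2n$, then $H\ge H_0$ and $e^{-cS}\lesssim1/n$. Each summand in the braces of (9) is then $O(H_0^{(d+1)/2})$.

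Now suppose $S<\log^2n$. We have $y\ge1$ and $K\le\log n$. For $m\le K$,
$$m!(C_0/S)^m\le(C_0K/S)^m\le e^{ym}.$$
When $K>N$, the braces in Proposition 1 are therefore at most $\sum_{m=1}^Ke^{ym}\le2e^{\Lambda'}$. Also $H^{(d+1)/2}\le H_0^{(d+1)/2}\log n$. The second summand in Proposition 1 is thus at most
$$C\sqrt\ell\,(\log n)\,n^{-\alpha}e^{(\Lambda'-\Lambda)/2}\lesssim\sqrt\ell\,(\log n)\,\varepsilon_{\rm th},$$
because $\Lambda'\le\Lambda-4\sqrt{\alpha\omega\Lambda}+4\alpha\omega$.

For the first summand, use $H^{2s}=n^{-\alpha}S^\alpha$ and $\rho^K\lesssim e^{-\omega\Lambda'/y}$. It is at most
$$C\ell(\log n)^Cn^{-\alpha}\exp(-\alpha y-\omega\Lambda'/y).$$
Since
$$\alpha y+\omega\Lambda'/y\ge2\sqrt{\alpha\omega\Lambda'}\ge2\sqrt{\alpha\omega\Lambda}-4\alpha\omega,$$
this is $O\{\ell(\log n)^C\varepsilon_{\rm th}\}$. There are $O(\log n)$ retained levels per hat. Summing over them and over $\ell$ completes the proof. ∎

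### C.3 Proof of the Lower Bounds in Theorems 1 and 2

**A submodel.** Fix $\bar p\in(p_-,\min(1,p_+))$ and put $a_0=(1-\bar p)/2$. Let $X=V$ be uniform, and let $Z$ be uniform and independent of $(V,T,Y^0,Y^1)$. Given $V=v$, let $T$ have mass $a_0$ at $-\infty$, density $p(v,\cdot)$ on $(0,1]$, and its remaining mass at $+\infty$.

Given $(V,T)$, let the potential outcomes be independent Bernoulli variables. Their means are $1/2$, except that $Y^1$ has mean $1/2+\gamma(V,T)$ on $\mathcal C$. With $\lambda=a_0+\int_0^zp(v,t)\,dt$, the observed probabilities are
$$\mathbb P(A=1,Y=y\mid v,z)=\frac\lambda2+(2y-1)\int_0^z\gamma p\,dt,\qquad\mathbb P(A=0,Y=y\mid v,z)=\frac{1-\lambda}2. \tag{10}$$
In every construction below, $|\gamma|\le1/4$ and $\lambda\le1-a_0/2$. Thus the probabilities in (10) are bounded away from zero, and Assumptions 1 and 2 hold.

**The boundary term.** Take $\gamma=(t-1/2)/2$ and $\ell=n^{-1/(2\beta+3)}$. Compare $p=\bar p$ with
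$$p=\bar p+c\ell^\beta\phi_0\{(1-t)/\ell\},$$
where $\phi_0\ge0$ is a nonzero smooth function supported in $(0,1)$. Both distributions lie in $\mathcal P(s,\beta)$ for small $c$.

The added mass is $m\asymp\ell^{\beta+1}$, and it changes $\sigma^2$ by $(m/\bar p)\{1/16-1/48+o(1)\}$. It changes (10) by $O(m)$, and only for $z\ge1-\ell$. The Kullback–Leibler divergence between the samples is therefore $O(n\ell m^2)=O(1)$. Le Cam's two-point bound gives $\mathcal R_n\gtrsim\varepsilon_{\rm bd}$.

**Interior perturbations.** Partition $[0,1]^{d+1}$ into cubes of side $H$, where $1/H$ is an integer, and put $S=nH^{d+3}$. Fix $\tau\in(0,1)$ so small that $(\bar p-\tau a)/(1-\tau)\in[p_-,p_+]$ for every $a\in[p_-,p_+]$. Fix a nonzero smooth $\phi$, compactly supported in $(0,1)^d\times(0,\tau)$, with $\int\phi(v,t)\,dt=0$ for every $v$.

Give each cube a parameter $(a,b)\in[p_-,p_+]\times[-1,1]$. In the cube's rescaled coordinates $(v',t')$, set
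$$p=\begin{cases}a,&t'\le\tau,\\(\bar p-\tau a)/(1-\tau),&t'>\tau,\end{cases}\qquad\gamma=cH^s\,\frac ba\,\phi(v',t').$$
For small $c$, this distribution belongs to $\mathcal P(s,0)$. If all $a=\bar p$, it belongs to every $\mathcal P(s,\beta)$. We have $M_0=\bar p$ and $M_1=0$, so
$$\sigma^2=c'H^{2s}\times(\text{the average of }b^2/a\text{ over the cubes}) \tag{11}$$
for a fixed $c'>0$.

Both $p-\bar p$ and $\gamma p$ integrate to zero in $t$ across each cube. By (10), the law of an observation whose $(V,Z)$ falls in a given cube depends only on that cube's parameter. Relative to the law at $(\bar p,0)$, its density is
$$1+xf_1+bf_2,\qquad x=(a-\bar p)/p_+ .$$
The functions $f_1,f_2$ are centered and do not depend on $(a,b)$. They satisfy $|f_1|\lesssim H$ and $|f_2|\lesssim H^{s+1}$. They are orthogonal, because exchanging $y=0$ and $y=1$ preserves the reference law and $f_1$ but negates $f_2$.

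Draw the cube parameters independently from a prior $\Pi_0$ or $\Pi_1$, where $\Pi_0$ puts mass at least $1/3$ on $(\bar p,0)$. Let
$$\Delta_{ij}=\int x^ib^j\,d(\Pi_0-\Pi_1),\qquad|\Delta_{ij}|\le2.$$
Condition on which cube contains each observation. These labels have the same law under both priors, and the data from different cubes are conditionally independent.

In a cube with $n_0$ observations, the mixture densities $g_0,g_1$ satisfy $g_0\ge1/3$. The likelihoods at two parameter values have inner product $(1+xx'\|f_1\|_{L_2}^2+bb'\|f_2\|_{L_2}^2)^{n_0}$. Expanding this power gives
$$\int(\sqrt{g_0}-\sqrt{g_1})^2\le3\int(g_0-g_1)^2=3\sum_{i+j\le n_0}\frac{(n_0)_{i+j}}{i!\,j!}\|f_1\|_{L_2}^{2i}\|f_2\|_{L_2}^{2j}\Delta_{ij}^2 .$$
The $m$th factorial moment of $n_0$ is at most $(nH^{d+1})^m$, and squared Hellinger distance is subadditive over products. Hence, for some $C_1\ge1$, the squared Hellinger distance $\mathsf h^2$ between the two sample mixtures satisfies
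$$\mathsf h^2\le3H^{-(d+1)}\sum_{i,j\ge0}\frac{(C_1S)^i(C_1SH^{2s})^j}{i!\,j!}\Delta_{ij}^2. \tag{12}$$

**The quadratic term.** Let $\mathsf R$ be the uniform law on $\{-1,1\}$. Take $\Pi_0=\delta_{(\bar p,0)}$ and $\Pi_1=\delta_{\bar p}\otimes\mathsf R$, where $\delta_u$ denotes a point mass. Only $i=0$ and $j\ge2$ contribute to (12). Thus
$$\mathsf h^2\lesssim n^2H^{4s+d+5}$$
whenever the right side is at most one.

Taking $H$ to be a small multiple of $n^{-2/(4s+d+5)}$ makes $\mathsf h$ as small as desired. By (11), $\sigma^2=0$ under the first prior and $\sigma^2\asymp\varepsilon_{\rm q}$ under the second. This proves $\mathcal R_n\gtrsim\varepsilon_{\rm q}$ for all $s$ and $\beta$.

Theorem 1 follows. So does Theorem 2 at $s=(d+1)/4$, where $\varepsilon_{\rm th}=\varepsilon_{\rm q}$.

**The threshold term.** Let $s<(d+1)/4$. Chebyshev's formula (Timan, 1963, Section 2.11) states that the best uniform approximation of $1/a$ on $[p_-,p_+]$ by polynomials of degree at most $k$ has error
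$$E_k=\frac{p_+-p_-}{2p_+p_-}\,\rho^k.$$
By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates these polynomials and integrates $1/a$ to $E_k$. Doubling its positive and negative parts gives probability measures $\nu_0,\nu_1$ on $[p_-,p_+]$. Their first $k$ moments agree, and $\int a^{-1}d(\nu_0-\nu_1)=2E_k$.

Set
$$\Pi_0=\tfrac13\big(\delta_{(\bar p,0)}+\nu_0\otimes\mathsf R+\nu_1\otimes\delta_0\big),$$
and define $\Pi_1$ by exchanging $\nu_0$ and $\nu_1$. Then
$$\Pi_0-\Pi_1=\tfrac13(\nu_0-\nu_1)\otimes(\mathsf R-\delta_0).$$
The priors have the same marginals for $a$ and for $b$. With (10), this verifies the remark after Proposition 2. Moreover, $\Delta_{ij}=0$ unless $i>k$ and $j\ge2$.

In the notation of Appendix A, put $u=\sqrt{\omega\Lambda/\alpha}$ and $k=\lceil\Lambda/u\rceil$. Choose the largest admissible $H$ with $C_1S\le e^{-u}$, so that $S\asymp e^{-u}$. Since
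$$H^{4s-d-1}=(n/S)^{(d+1-4s)/(d+3)}\le e^\Lambda/S,$$
inequality (12) gives
$$\mathsf h^2\lesssim H^{4s-d-1}(C_1S)^{k+3}\lesssim e^{\Lambda-(k+2)u}\le e^{-2u}\to0 .$$

By (11), the two prior means of $\sigma^2$ differ by an amount of order
$$H^{2s}\rho^k\asymp n^{-\alpha}e^{-\alpha u-\omega\Lambda/u}=\varepsilon_{\rm th}.$$
Under either prior, the standard deviation of $\sigma^2$ is $O(H^{2s+(d+1)/2})$. This is $o(\varepsilon_{\rm th})$, because $\rho^k=n^{-o(1)}$ and $H\le n^{-1/(d+3)}$.

Suppose an estimator had worst-case risk below a sufficiently small multiple of $\varepsilon_{\rm th}$. Choosing the nearer prior mean would then give a test between the mixtures with both errors below $1/4$. This contradicts $\mathsf h\to0$. ∎

### C.4 Proof of Proposition 2

Take $\ell_0\asymp n^{-1/3}$ and use (2) with $\beta=0$. When $p$ is known, so is every $\mathbf G_Q$, and $\Phi$ is a quadratic polynomial in the remaining moments. Apply $U_n$ to $\Phi$ itself. The proof of Proposition 1 gives the error bound
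$$C\sqrt{\ell H^dh}\,(H^sS^{-1/2}+S^{-1}),$$
with no approximation error and no restriction on $S$.

Retain the fine terms with $H^{2s}\ge\varepsilon_{\rm q}$. The calculation following (9) shows that the fine terms, retained and discarded, contribute $O(n^{-1/2}+\varepsilon_{\rm q})$.

For coarse terms, the first-order errors total $O(n^{-1/3})$. Retain such a term only if its second-order error $n^{-1}\ell^{-2}H^{-d/2}$ is at most $\ell H^{2s}$. For every $r\in[0,1]$, the remaining cost of the term is at most a constant times
$$\min\{\ell H^{2s},n^{-1}\ell^{-2}H^{-d/2}\}\le n^{-r}\ell^{1-3r}H^{2s(1-r)-rd/2}.$$
If $8s>d$, take $r$ slightly above $1/3$. The sum is then $O(n^{-1/3})$. Otherwise take $r=4s/(4s+d+5)<1/3$. Summing over $\ell<H$ and then over $H$ gives $C\varepsilon_{\rm q}\sum_HH^{1-r/2}\lesssim\varepsilon_{\rm q}$. ∎

### C.5 Proof of Theorem 3

Part 2 follows from the construction for the quadratic term in Appendix C.3.

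For part 1, choose a dyadic $H$ with $H^{2s}\asymp\varepsilon_{\rm q}$. Use all boxes with $h=H$ and centers $H,2H,\dots,1-H$. Their supports cover $[0,1]^{d+1}$. For $x\in[-1,1]$, stack the vectors
$$\mathbf m(x)=\Big(|Q|^{-1/2}\int w_Q\mathbf g_Q(\gamma-x)p\Big)_Q .$$
Under the null, $\mathbf m(\psi)=0$.

In general, write $\gamma-x=\mathbf g_Q^\top u_Q+O(H^s)$ on the support of $w_Q$. The corresponding block of $\mathbf m(x)$ is $|Q|^{1/2}\{\mathbf G_Qu_Q+O(H^s)\}$. The integral of $(\gamma-x)^2$ over that support is at most $C|Q|(\|u_Q\|^2+H^{2s})$. Since $\mathbf G_Q\succeq p_-I$ and $\sigma^2\lesssim\int(\gamma-x)^2$, we obtain
$$\|\mathbf m(x)\|^2\ge c\sigma^2-C\varepsilon_{\rm q}\qquad\text{for every }x. \tag{13}$$

Let $\xi(x)=\xi^Y-x\xi^A$ be the corresponding vector of scores. It has $O(H^{-(d+1)})$ coordinates. By Lemma 1, $\xi^Y$ and $\xi^A$ have covariance at most $CH^{-2}I$, and the mean $\bar{\mathbf m}(x)$ of $\xi(x)$ satisfies
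$$\|\bar{\mathbf m}(x)-\mathbf m(x)\|^2\lesssim(nH^2)^{-1}\lesssim\varepsilon_{\rm q}.$$

Define
$$U(x)=\frac1{n(n-1)}\sum_{i\ne j}\xi_i(x)^\top\xi_j(x)=\|\bar{\mathbf m}(x)\|^2+2\bar{\mathbf m}(x)^\top\bar e(x)+W(x).$$
Here $\bar e(x)$ is the centered sample mean and $W(x)$ is the degenerate part.

All the vectors $\bar{\mathbf m}(x)$ lie in one nonrandom plane. If $\mathsf P$ is the projection onto that plane, then $\mathbb E\sup_x\|\mathsf P\bar e(x)\|^2\lesssim(nH^2)^{-1}$. The function $W$ is quadratic in $x$. Its coefficients are centered and have variance $\lesssim n^{-2}H^{-(d+5)}\asymp\varepsilon_{\rm q}^2$. It follows that, simultaneously for all $x\in[-1,1]$,
$$\tfrac14\|\mathbf m(x)\|^2-\Xi\le U(x)\le4\|\mathbf m(x)\|^2+\Xi,$$
for a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C_2\varepsilon_{\rm q}$.

Reject when $\min_{x\in[-1,1]}U(x)>C_2\varepsilon_{\rm q}/\delta_0$. Under the null, the minimum is at most $U(\psi)\le\Xi$, so Markov's inequality bounds the level by $\delta_0$. If $\sigma^2\ge C\varepsilon_{\rm q}$ for a sufficiently large $C$, then (13) forces rejection whenever $\Xi\le C_2\varepsilon_{\rm q}/\delta_0$. This event has probability at least $1-\delta_0$. ∎
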